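\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\tn}[1]{\bm{\mathcal{#1}}}
\newcommand{\m}[1]{\mathbf{#1}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\newtheorem{claim}{Claim}

\title{CORE CONSISTENCY UNDER COMPRESSION:\\ A PROOF BY EQUIVALENT LINEAR SYSTEMS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large tensors are often compressed before a PARAFAC model is fitted, and the model is
often judged by its core consistency. Tsitsikas and Papalexakis stated that, for an exact
model, this diagnostic is preserved whenever the fibers of the tensor lie in the rowspaces
of the compression matrices. We give a simpler proof. The core is the smallest solution of
a linear system, and compression replaces that system by an equivalent one. The argument
needs no calculation with pseudoinverses, and so it avoids an identity in the original
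proof that is false in general. It covers exact decompositions with redundant components
as well, and a small example shows how the statement has to be read in that case.
\end{abstract}

\noindent\textbf{Index Terms---} PARAFAC, core consistency, CORCONDIA, tensor compression,
minimum norm solution

\section{Introduction}

Fitting a PARAFAC model \cite{harshman} to a large tensor is expensive. A common remedy is
to multiply each mode by a matrix with few rows and to work with the resulting small tensor
\cite{broandersson,paracomp}. The number of components is usually unknown, and a standard
aid in choosing it is the Core Consistency Diagnostic (CORCONDIA) of Bro and Kiers
\cite{brokiers}. One would therefore like to evaluate this diagnostic on the small tensor
too.

Tsitsikas and Papalexakis \cite[Claim~1]{tp} gave a sufficient condition for doing so: the
PARAFAC decomposition is exact, and the fibers in each mode lie in the rowspace of the
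matrix that compresses that mode. Their proof, the only one we know, expands the compressed
core in pseudoinverses, applies the rule $(\m{UA})^+=\m A^+\m U^T$ in each mode, and then
removes three projections. Such reverse order rules need additional hypotheses
\cite{greville}, and this one can fail under the stated condition.

In this paper we compare the equations that define the two cores, without solving either of
them. Our contributions are the following:
\begin{itemize}
\item \textbf{A simpler proof}: We derive both claims of \cite{tp} from the fact that a
one-to-one map, applied to both sides of an equation, does not change its solutions.
\item \textbf{A precise statement}: The exact decompositions of the two tensors produce the
same cores. When the number of components equals the rank, the matching decomposition is
obtained by compressing the factors, as in \cite{tp}. We show by example that this
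particular matching can fail when there are more components.
\end{itemize}

\section{Problem Formulation}

\subsection{Notation \& Definitions}

All tensors are real and have three modes. We write $\col\m A$, $\row\m A$ and $\m A^+$ for
the column space, rowspace and Moore--Penrose inverse of a matrix, $\circ$ for the outer
product, and $\|\cdot\|$ for the Frobenius norm.

\textbf{Fibers:} Letting the $n$-th index of a tensor vary while the other two are held
fixed gives a vector, called a mode-$n$ fiber.

\textbf{Modewise Product:} We abbreviate $\tn H\times_1\m A\times_2\m B\times_3\m C$ as
\[
 [\tn H;\m A,\m B,\m C]=\sum_{p,q,r}\tn H(p,q,r)\,\m a_p\circ\m b_q\circ\m c_r ,
\]
where $\m a_p$, $\m b_q$, $\m c_r$ are the columns of $\m A$, $\m B$, $\m C$. The fibers of
this tensor lie in $\col\m A$, $\col\m B$ and $\col\m C$, respectively. Multiplying it
modewise by $\m U,\m V,\m W$ gives $[\tn H;\m{UA},\m{VB},\m{WC}]$.

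\subsection{Tensor Decompositions}

Let $\tn I$ be the $R\times R\times R$ tensor with ones on its diagonal and zeros elsewhere.
An exact PARAFAC decomposition of $\tn X\in\mathbb R^{I\times J\times K}$ with $R$
components is a triple $(\m A,\m B,\m C)$ such that
\begin{equation}\label{eq:parafac}
 \tn X=[\tn I;\m A,\m B,\m C]=\sum_{r=1}^R\m a_r\circ\m b_r\circ\m c_r .
\end{equation}
The least possible $R$ is the rank of $\tn X$. We assume neither that the decomposition is
unique nor that its factor matrices have full column rank.

An exact TUCKER3 decomposition \cite{tucker} is an identity
$\tn X=[\tn T;\m P_1,\m P_2,\m P_3]$ in which each $\m P_n$ has orthonormal columns.

\subsection{Core Consistency Diagnostic}

The \emph{core} of a PARAFAC model $(\m A,\m B,\m C)$ of $\tn X$ is the minimum norm least
squares solution $\tn G$ of the linear system
\begin{equation}\label{eq:system}
 [\tn H;\m A,\m B,\m C]=\tn X
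\end{equation}
in the unknown $\tn H\in\mathbb R^{R\times R\times R}$. The CORCONDIA of the model is
$100\,(1-\|\tn I-\tn G\|^2/R)$ \cite{brokiers,tp}. For an exact decomposition the system is
solvable, so $\tn G$ is just its solution of smallest norm. The familiar formula
$\tn G=[\tn X;\m A^+,\m B^+,\m C^+]$ is not needed in the proofs of the two claims below.

\section{Proposed Analysis}

We use the setting of \cite{tp}. The compressed tensor is
\[
 \tn X'=[\tn X;\m U,\m V,\m W]\in\mathbb R^{L\times M\times N},
\]
where $\m U$, $\m V$, $\m W$ have orthonormal rows. That paper considers only tall PARAFAC
factor matrices, so we take $R\le L,M,N$. We show after the claims that even this
convention can be dropped.

\begin{claim}\label{cl:main}
Let $(\m A,\m B,\m C)$ be an exact PARAFAC decomposition of $\tn X$ with $R$ components.
Suppose that the fibers of $\tn X$ in modes 1, 2 and 3 lie in $\row\m U$, $\row\m V$ and
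$\row\m W$, respectively. Then compression preserves the core, and hence CORCONDIA:
\begin{enumerate}
\item[(i)] $\tn X'$ has an exact decomposition with the same core as $(\m A,\m B,\m C)$.
Conversely, every exact decomposition of $\tn X'$ shares its core with one of $\tn X$.
\item[(ii)] If $R$ is the rank of $\tn X$, then $(\m{UA},\m{VB},\m{WC})$ is such a
decomposition of $\tn X'$.
\end{enumerate}
\end{claim}

\begin{proof}
(i) Let $S\subseteq\col\m A$ be the span of the mode-1 fibers of $\tn X$. The matrix $\m U$
is one-to-one on $S$ because $S\subseteq\row\m U$, and $\tn X'$ depends on $\m U$ only
through its action on $S$. Since $\dim\col\m A\le R\le L$, we may redefine $\m U$ on a
complement of $S$ in $\col\m A$ to make it one-to-one on all of $\col\m A$. Treat $\m V$
and $\m W$ likewise. There are now matrices that take $\m{UA},\m{VB},\m{WC}$ back to
$\m A,\m B,\m C$, and therefore $\tn X'$ back to $\tn X$. Hence, for every $\tn H$,
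\begin{equation}\label{eq:equiv}
 [\tn H;\m A,\m B,\m C]=\tn X
 \quad\Longleftrightarrow\quad
 [\tn H;\m{UA},\m{VB},\m{WC}]=\tn X' .
\end{equation}
The two systems have the same solutions, $\tn I$ among them, and so they have the same
smallest solution.

For the converse, the original matrices satisfy $\tn X=[\tn X';\m U^T,\m V^T,\m W^T]$ by
the hypothesis on the fibers. The transposes are already one-to-one, so the same
equivalence applies with $\tn X$ and $\tn X'$ exchanged.

(ii) The matrices $\m b_r\circ\m c_r$ are linearly independent. Otherwise we could write,
say, $\m b_R\circ\m c_R=\sum_{r<R}\lambda_r\,\m b_r\circ\m c_r$, and
$\tn X=\sum_{r<R}(\m a_r+\lambda_r\m a_R)\circ\m b_r\circ\m c_r$ would have rank below $R$.
By \eqref{eq:parafac}, the mode-1 fibers are the columns of $\m{AZ}$, where row $r$ of
$\m Z$ lists the entries of $\m b_r\circ\m c_r$. Since $\m Z$ has independent rows,
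$S=\col\m A$. The other modes are alike, so nothing was redefined in (i).
\end{proof}

\begin{claim}\label{cl:tucker}
The conclusions of Claim~\ref{cl:main} hold if $\m U,\m V,\m W$ are the transposed factor
matrices of an exact TUCKER3 decomposition of $\tn X$.
\end{claim}

\begin{proof}
The mode-$n$ fibers of $[\tn T;\m P_1,\m P_2,\m P_3]$ lie in $\col\m P_n=\row\m P_n^T$.
\end{proof}

By part (i), the exact $R$-component decompositions of $\tn X$ and of $\tn X'$ attain the
same set of CORCONDIA values. In particular, if the value for one tensor does not depend on
the choice of decomposition, then every such decomposition of either tensor has that value.

\textbf{Wide factor matrices:} The convention $R\le L,M,N$ served only to redefine the
compression matrices, so part (ii) and the converse in (i) hold without it. For
completeness, we check the remaining assertion without it too. Let $\m Q_1$ be the
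orthogonal projector onto $\m A^+S\subseteq\row\m A$, and replace $\m U$ by
$\m{UA}\m Q_1\m A^+$, which agrees with $\m U$ on $S$. The compressed factor becomes
$\m A'=\m{UA}\m Q_1$. As $\m{UA}$ is one-to-one on $\m A^+S$, we have
$\ker\m A'=\ker\m Q_1$, that is, $(\m A')^+\m A'=\m Q_1$. Doing the same in the other
modes gives $\tn X'=[\tn I;\m A',\m B',\m C']=[\tn G;\m A',\m B',\m C']$, so the new core
is $[\tn G;\m Q_1,\m Q_2,\m Q_3]$. This equals $\tn G$, because the mode-1 fibers of
$\tn G=[\tn X;\m A^+,\m B^+,\m C^+]$ lie in $\m A^+S$, and similarly in the other modes.

\medskip
Several ingredients of this analysis are classical. Moving PARAFAC decompositions between a
tensor and its compressed version is the idea of CANDELINC \cite{candelinc}. It was used
for fast fitting in \cite{broandersson}, and Jiang, Yang and Zhang \cite{jyz} use left
inverses, as we do, to show that a tensor and its TUCKER3 core have equal rank. The
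argument in (ii), that a shortest decomposition stays inside the spans of the fibers, is
standard; see \cite[Sec.~3.1]{landsberg}. Bro and Kiers \cite{brokiers} showed that an
exact model whose factors have full column rank has core $\tn I$. That is the case in which
\eqref{eq:system} has a single solution. What we add is the comparison of the whole
solution sets in \eqref{eq:equiv}, together with the redefinition that makes it available
for every exact decomposition.

\section{Evaluation on an Example}

We now show that the rank condition in part (ii) cannot be omitted. Let $\m e_i$ denote
standard basis vectors, take $R=2$ and $I=J=K=4$, and put
\[
 \m A=[\,2\m e_1+\m e_4,\ \ \m e_1-\m e_4\,],\qquad \m B=\m C=[\,\m e_1,\ \m e_1\,].
\]
This is an exact decomposition of the rank-one tensor
$\tn X=3\,\m e_1\circ\m e_1\circ\m e_1$. Let $\m U=\m V=\m W$ be the $3\times4$ matrix that
deletes the last coordinate. The rows are orthonormal, the condition on the fibers holds,
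and all factor matrices are tall both before and after compression.

Write $s_p$ for the sum of the four entries of the slice $\tn H(p,:,:)$. For a given sum,
a slice has smallest norm when it is constant. We compare three models:
\begin{itemize}
\item \textbf{Uncompressed}: System \eqref{eq:system} reads $2s_1+s_2=3$ and $s_1-s_2=0$.
All entries of the core equal $1/4$, so $\|\tn I-\tn G\|^2=1.5$ and CORCONDIA is $25$.
\item \textbf{Compressed factors}: For $(\m{UA},\m{VB},\m{WC})$ only the equation
$2s_1+s_2=3$ remains, and its smallest solution is $(s_1,s_2)=(6/5,3/5)$. The two slices of
the core have entries $0.3$ and $0.15$, so $\|\tn I-\tn G\|^2=1.55$ and CORCONDIA is
$22.5$.
\item \textbf{Redefined as in the proof}: Let $\m U$ send $\m e_4$ to $\m e_2$ instead of
to zero. This leaves $\tn X'$ unchanged and restores the second equation, so CORCONDIA is
again $25$.
\end{itemize}
Thus \cite[Claim~1]{tp} is false if it is read as a statement about
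$(\m{UA},\m{VB},\m{WC})$ for an arbitrary exact decomposition. The step of the original
proof that fails is the reverse order rule: here $(\m{UA})^+\m e_1=(2/5,1/5)^T$, whereas
$\m A^+\m U^T\m e_1=(1/3,1/3)^T$.

\section{Conclusion}

Compression preserves the core consistency of an exact PARAFAC model because it can be
undone on the column spaces of the factors, which leaves the solutions of the defining
system unchanged. Under the condition of Tsitsikas and Papalexakis this is automatic for
decompositions of minimal length. For other tall decompositions it can be arranged without
altering the compressed tensor. Like the claims of \cite{tp}, these results concern exact
decompositions and make no assertion about approximate fits to noisy data.

\end{document}
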